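# How Many Monitoring Times Replace Continuous Monitoring? Robust Stopping With Convex Rewards

Claude

*Autonomous unpublished manuscript*

A decision maker stops a $d$-dimensional process so as to maximize a worst-case reward, and may observe it only $n$ times. Increments over a lag $\delta$ are bounded in a given norm by $\Gamma\delta^\alpha$, where $0<\alpha<1$. The case $\alpha=1/2$ gives uncertainty sets of central-limit type. With monotone rewards and box constraints, one observation is known to be as good as any number. We ask how many are needed to match continuous monitoring when the reward is instead convex, or quasi-convex, in the state. We prove that $d+1$ dynamically chosen times earn at least the continuous-monitoring value for the inflated budget $\gamma\Gamma$, where $\gamma$ depends only on $\alpha$. With $d$ times, no finite inflation suffices. With $m(d+1)$ times, the inflation is $1+O(1/\log m)$, and for the maximum norm in dimension at least three this logarithmic rate is exact. For times fixed in advance, the corresponding threshold is $2^d$, the upper bound being a theorem of Fefferman and Shvartsman.

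*Key words:* robust optimization, monitoring, optimal stopping, Hölder selection

## 1. Introduction

Consider a decision maker (DM) who must choose when to stop an uncertain process and can afford only a few inspections. Iancu, Trichakis and Yoon (2021) model this as a game in which each observation restricts nature's later moves. They assume that rewards are monotone and uncertainty sets are lattices, so that a single lowest trajectory is worst for every policy. Static and dynamic monitoring then have the same value. For sets of Central Limit Theorem (CLT) type, one inspection suffices.

Often there is no lowest trajectory. A lender whose collateral includes hedged positions gains from a price rise in one asset and loses from a rise in another, and the signs can change with the date. If she can choose among several remedies, each with an affine payoff, her reward is convex but need not be monotone. Correlated prices also lead to ellipsoidal uncertainty sets, which are not lattices. The date that protects her against one scenario may now be useless against another. How many inspections does she need to do as well as a lender who watches at all times?

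We seek an answer that holds for every horizon and requires no regularity of the reward in time. We measure the loss from limited monitoring by the factor by which nature's budget must be inflated to bring a continuous observer down to the same reward. For $0<\alpha<1$ and rewards with closed convex sublevel sets, the results are as follows.

- **The dynamic threshold is $d+1$.** With $d+1$ monitoring times, the inflation is bounded independently of the dimension and the norm (Theorem 1). With $d$ times it is infinite, for every norm and even for affine rewards (Theorem 2). Static monitoring needs $2^d$ times.
- **Further observations help at a logarithmic rate.** For each $\varepsilon>0$, a number of times linear in $d$ gives inflation $1+\varepsilon$ (Theorem 1). For the maximum norm, $d\ge3$ and $n\ge(d+1)^2$, the optimal inflation is $1+\Theta(1/\log n)$, with constants depending only on $\alpha$ (Theorem 3).
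- **Neither hypothesis can be dropped.** For $\alpha=1$ and the $\ell_1$ norm, the inflation is at least $d$ for every $n$. For concave rewards it is infinite for every $n$, already when $d=1$ (§4).

These results concern optimal values. Our constants are large and have not been optimized, and we do not give an algorithm that finds the policy in time polynomial in $d$.

### 1.1. Literature Review

Our model is that of Iancu et al. (2021), with a multivariate version of their CLT-budgeted sets, which build on Bandi and Bertsimas (2012). Nohadani and Roy (2017) optimize static observation times in a two-stage model. Vayanos et al. (2020) develop solution methods for robust problems in which decisions control what is observed. Our question is how the required number of observations depends on the dimension of the state.

The closest mathematical work concerns Lipschitz selections of convex sets. Fefferman and Shvartsman (2018) prove that a selection exists, up to a dimension-dependent constant, whenever one exists on every set of $2^d$ points. The number $2^d$ is known to be sharp (see Shvartsman 2002). In our terms, their theorem says that $2^d$ static monitoring times suffice. To our knowledge, it was also the best available bound for dynamic monitoring.

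Fefferman, Israel and Luli (2016, Theorem 6) obtain selections after a bounded number of rounds of a refinement procedure, with the number of rounds and the constant depending on the dimension. Shvartsman (2021) shows that two rounds suffice for planar sets. A round of refinement resembles a monitoring decision, but it may query a point on either side of the current one, whereas the DM cannot go back in time. Theorem 1 respects the order of time, attains the exact number of rounds, and has a dimension-free constant.

We borrow two ideas. Induction on the number of directions in which a feasible set is wide comes from Fefferman et al. (2016) and Fefferman and Shvartsman (2018). Averaging over random hierarchical partitions is standard in metric embedding and extension (Bartal 1996, Fakcharoenphol et al. 2004, Lee and Naor 2005).

### 1.2. Notation and Terminology

We fix a norm $\|\cdot\|$ on $\mathbb R^d$ and measure distances in it, with $\operatorname{dist}(x,\emptyset)=\infty$. For points $a_0,\dots,a_k$, we write $\partial(a_0,\dots,a_k)$ for the set of their convex combinations in which at least one weight is zero. This set is empty when $k=0$. Except in §4.1, $0<\alpha<1$.

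## 2. Model

### 2.1. State Evolution and Uncertainty Set

The state evolves on $[0,T]$ from a known value $x_0\in\mathbb R^d$. After a history $\mathcal H=((t_0,x_0),\dots,(t_k,x_k))$ with $t_0=0$, the possible states at time $t\ge t_k$ form the set

$$\mathcal U(\mathcal H,t)=\{x:\ \|x-x_p\|\le\Gamma(t-t_p)^\alpha\ \text{ for } p=0,\dots,k\}.$$

We call $\Gamma$ the *budget*. A known drift can be absorbed into the reward.

### 2.2. Decision Problem

The DM chooses $n$ times $0\le t_1\le\dots\le t_n\le T$ and also observes the state at $t_{n+1}=T$. She may stop at any $t_k$ and collect $g(t_k,x_k)$. She must stop by $T$.

As a benchmark, let $\mathcal P(\Gamma)$ be the set of paths with $x(0)=x_0$ and $\|x(t)-x(s)\|\le\Gamma|t-s|^\alpha$ for all $s,t$. Define

$$W(\Gamma)=\inf_{x(\cdot)\in\mathcal P(\Gamma)}\ \sup_{t\in[0,T]}g(t,x(t)).$$

No policy can guarantee more, since nature may commit to a path. If $g$ is continuous, a continuous observer can guarantee any $v<W(\Gamma)$ by stopping when the reward first reaches $v$. We therefore call $W$ the *continuous-monitoring value*. It is decreasing in $\Gamma$.

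### 2.3. Assumptions

**Assumption 1.** *For each $t$ and $v$, the set $\{x:g(t,x)\le v\}$ is closed and convex.*

This holds whenever $g(t,\cdot)$ is convex. Nothing is assumed about the dependence on $t$.

For comparison, suppose that $g(t,\cdot)$ is increasing and the norm is the maximum norm. Then $x_0-\Gamma t^\alpha\mathbf 1$ is the lowest path in $\mathcal P(\Gamma)$, and $W(\Gamma)=\sup_t g(t,x_0-\Gamma t^\alpha\mathbf 1)$. This is the value that Iancu et al. obtain with one monitoring time.

## 3. Analysis

### 3.1. Dynamic Programming Formulations

Under dynamic monitoring, $J_{n+1}(\mathcal H)=g(T,x_{n+1})$ and

$$J_k(\mathcal H)=\max\Big\{g(t_k,x_k),\ \sup_t\ \inf_{x\in\mathcal U(\mathcal H,t)}J_{k+1}(\mathcal H,(t,x))\Big\},\tag{1}$$

where $t$ ranges over $[t_k,T]$ if $k<n$, and $t=T$ if $k=n$. Let $J(n,\Gamma)$ be the value at time zero.

Under static monitoring, the times are chosen at the outset. The value of a schedule is the infimum of $\max_k g(t_k,x_k)$ over all consistent sequences of states. Let $V(n,\Gamma)$ be the supremum over schedules. Then $V(n,\Gamma)\le J(n,\Gamma)\le W(\Gamma)$.

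For given $d$, $\alpha$ and norm, the *dynamic inflation factor* $\gamma^D(n)$ is the infimum of all $\gamma\ge1$ such that

$$J(n,\Gamma)\ge W(\gamma\Gamma)\quad\text{for all }T,\ x_0,\ \Gamma\text{ and all }g\text{ satisfying Assumption 1}.$$

It is infinite if there is no such $\gamma$. The *static inflation factor* $\gamma^S(n)$ is defined in the same way with $V$ in place of $J$.

### 3.2. A Guarantee for Dynamic Monitoring

**Theorem 1.** *Let $0<\alpha<1$, $n\ge d+1$ and $m=\lfloor n/(d+1)\rfloor$. Under Assumption 1, for every norm,*

$$J(n,\Gamma)\ge W(\gamma\Gamma),\qquad\text{where}\quad\gamma=1+\frac{1500}{(1-\alpha)(2+\alpha\ln m)}.$$

We will convert a strategy of nature that withstands $n$ observations into a single path that withstands all of them. Rescale the norm so that $\Gamma=1$. Fix a real number $v>J(n,1)$, and put $F(t)=\{x:g(t,x)\le v\}$.

A *plan of depth $q$* on a set of dates assigns a point $\sigma(s_1,\dots,s_j)$ to each nondecreasing sequence of these dates with $1\le j\le q$, such that

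$$\sigma(s_1,\dots,s_j)\in F(s_j),\qquad\|\sigma(s_1,\dots,s_j)-\sigma(s_1,\dots,s_i)\|\le(s_j-s_i)^\alpha\quad(i\le j).\tag{2}$$

Convex combinations of plans are plans. If $\pi$ is a sequence of length $p<q$, the *continuation* $\tau\mapsto\sigma(\pi,\tau)$ is a plan of depth $q-p$ on the dates no earlier than the end of $\pi$.

Let $c=\lceil9^{1/\alpha}\rceil$ and $b=cm$, so that $9\le c^\alpha\le10$. A *grid* starts from a half-open interval containing $[0,T]$, the cell of level $0$, and recursively splits each cell into $b$ equal half-open children. Let $r_j$ be the length of a cell of level $j$.

*Proof of Theorem 1.* Suppose $J_k(\mathcal H)<v$ and $k<n$. By (1), for each $t\ge t_k$ some $x\in\mathcal U(\mathcal H,t)$ has $J_{k+1}(\mathcal H,(t,x))<v$, and this $x$ lies in $F(t)$. Making these choices recursively gives a plan $\sigma$ of depth $n$ with $\sigma(0)=x_0$.

Fix a finite set $D\subset[0,T]$ of dates containing $0$. Call $y:D\to\mathbb R^d$ a *selection* if $y(0)=x_0$ and $y(t)\in F(t)$ for all $t\in D$. Lemma 1 below shows that, for every grid, some selection satisfies

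$$\|y(t)-y(s)\|\le(t-s)^\alpha+1500\,r_{j(s,t)}^\alpha\qquad(s<t\text{ in }D),\tag{3}$$

where $j(s,t)\ge1$ is the first level at which $s$ and $t$ lie in different cells.

We now randomize the grid. Let $U$ be uniform on $[0,1]$ and let $L=Tb^U$. Given $U$, let $\xi$ be uniform on $[0,L)$. Take $[-\xi,bL-\xi)$ as the cell of level $0$, so that $r_j=b^{1-j}L$.

Given $U$, two dates at distance $\delta$ lie in different cells of level $j\ge1$ with probability $\min\{1,\delta/r_j\}$. The variables $\ln r_j$ are uniform on intervals of length $\ln b$ with disjoint interiors. Hence, for $\delta=t-s$,

$$\mathbb E\,r_{j(s,t)}^\alpha\le\frac1{\ln b}\int_0^\infty r^\alpha\min\{1,\delta/r\}\,\frac{dr}r=\frac{\delta^\alpha}{\alpha(1-\alpha)\ln b}.$$

Consider the vectors $(\beta_{st})$ for which some selection satisfies $\|y(t)-y(s)\|\le(t-s)^\alpha+\beta_{st}$ for all pairs. They form a convex subset of a finite-dimensional space. This set contains every realization of the bounded random vector $(1500\,r_{j(s,t)}^\alpha)$, so it contains the mean. Since $\alpha\ln b\ge2+\alpha\ln m$, some selection satisfies $\|y(t)-y(s)\|\le\gamma(t-s)^\alpha$ on $D$.

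Finally, give the compact product topology to the functions from $[0,T]$ into the closed ball of radius $\gamma T^\alpha$ about $x_0$. The conditions $y(0)=x_0$, $y(t)\in F(t)$ and $\|y(t)-y(s)\|\le\gamma|t-s|^\alpha$ are closed, and any finitely many of them can be met. So all of them can be met, and $W(\gamma)\le v$. Let $v$ decrease to $J(n,1)$. ∎

**Lemma 1.** *Suppose $\sigma$ is a plan of depth at least $m(d+1)$ on $D$ with $\sigma(0)=x_0$. Then, for every grid, some selection satisfies (3).*

*Proof.* We ignore cells containing no dates, and write $f(I)$ for the first date in a cell $I$. Divide each cell into $m$ equal *blocks*, each consisting of $c$ consecutive children. Put $\rho_j=(r_j/m)^\alpha$. Then

$$\rho_{j+1}\le r_{j+1}^\alpha\le\rho_j/9,\qquad\rho_j\le10\,r_{j+1}^\alpha.\tag{4}$$

*The construction.* Working down from level $0$, we attach three things to each cell $I$:

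- an integer $k\le d$;
- plans $\sigma_0,\dots,\sigma_k$ on the dates in $I$, each of depth at least $m(d+1-k)$;
- convex weights $\lambda_0,\dots,\lambda_k$.

These determine a point $z_I=\sum_i\lambda_i\sigma_i(f(I))\in F(f(I))$. At level $0$ we take $k=0$ and $\sigma_0=\sigma$.

Let $I$ have level $j$, and let $I'$ be a child. Let $\pi$ list the first dates of the nonempty blocks of $I$, up to and including the block that contains $I'$. This sequence starts at $f(I)$ and has length at most $m$. Every date in $I'$ lies between $0$ and $r_j/m$ after the end of $\pi$. Define

$$\bar\sigma=\sum_i\lambda_i\sigma_i,\qquad w_{I'}=\bar\sigma(\pi),\qquad a_i=\sigma_i(f(I')).$$

Let $p$ be a point of $\operatorname{conv}\{a_0,\dots,a_k\}$ nearest to $w_{I'}$, and let $h=\|p-w_{I'}\|$. There are two cases.

*Ordinary step: $h\le65\rho_j$.* Restrict the plans to $I'$, and change the weights so that $z_{I'}=p$.

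*Expansion: $h>65\rho_j$.* Put $a_{k+1}=w_{I'}$. Let $z^*$ be the point of the segment $[w_{I'},p]$ at distance $32.5\rho_j$ from $w_{I'}$. Choose the new weights to express $z^*$ as a convex combination of $a_0,\dots,a_{k+1}$.

The new plans are the continuations of $\sigma_0,\dots,\sigma_k$ after the single date $f(I')$, followed by the continuation of $\bar\sigma$ after $\pi$. Each loses at most $m$ in depth. We show below that $k+1\le d$, so that they have the required depth. By (2) and (4),

$$\text{every value of the $i$-th new plan on $I'$ lies within $\rho_j$ of $a_i$.}\tag{5}$$

In particular, $\|z_{I'}-z^*\|\le\rho_j$.

In both cases,

$$\|w_{I'}-z_I\|\le r_j^\alpha,\qquad\|z_{I'}-w_{I'}\|\le65\rho_j.\tag{6}$$

Summing (6) over later levels and using (4), every strict descendant $I''$ of $I'$ satisfies

$$\max\{\|z_{I''}-z_{I'}\|,\ \|w_{I''}-z_{I'}\|\}\le66\rho_j\sum_{i\ge1}9^{-i}=8.25\rho_j.\tag{7}$$

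The bound on $w_{I''}$ uses only the steps before $I''$ and the first inequality in (6).

*Each expansion gains a dimension.* We claim that, at every expansion, $a_0,\dots,a_{k+1}$ are affinely independent and

$$\operatorname{dist}\big(z^*,\partial(a_0,\dots,a_{k+1})\big)\ge16.25\rho_j.\tag{8}$$

By Lemma 2 below, it suffices to check that $\operatorname{dist}(w_{I'},\partial(a_0,\dots,a_k))\ge3h$. We use induction along the branch. The case $k=0$ is vacuous.

For $k\ge1$, let $\hat a_0,\dots,\hat a_k$, $\hat z^*$ and $\hat\rho$ be the points and the scale of the previous expansion on the branch. The current plans are restrictions of those created there. By (5), both $w_{I'}$ and $\sum_i\lambda_ia_i$ lie within $\hat\rho$ of $\sum_i\lambda_i\hat a_i$. Thus $h\le2\hat\rho$.

Also by (5), every point of $\partial(a_0,\dots,a_k)$ lies within $\hat\rho$ of $\partial(\hat a_0,\dots,\hat a_k)$. By (5) and (7), $\|w_{I'}-\hat z^*\|\le9.25\hat\rho$. Applying (8) to the previous expansion gives

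$$\operatorname{dist}\big(w_{I'},\partial(a_0,\dots,a_k)\big)\ge(16.25-9.25-1)\hat\rho=6\hat\rho\ge3h.$$

This proves the claim. Affine independence forces $k+1\le d$, so the construction is well defined at every level.

*The selection.* Stop at a level where no cell contains two dates, and set $y(t)=z_I$ for the cell $I$ containing $t$. Then $y(t)\in F(t)$. Along the branch containing $0$, we always have $w_{I'}=a_0=x_0$, so $y(0)=x_0$.

Let $s<t$ lie in different children $I',I''$ of a cell of level $j$. By (6) and (7), both $\|y(s)-w_{I'}\|$ and $\|y(t)-w_{I''}\|$ are at most $73.25\rho_j$.

The points $w_{I'}$ and $w_{I''}$ are values of the same plan $\bar\sigma$, and the sequence used for $I'$ is a prefix of the one used for $I''$. Their last dates differ by at most $t-s+r_j/m$. Hence (2) gives $\|w_{I''}-w_{I'}\|\le(t-s)^\alpha+\rho_j$. Altogether,

$$\|y(t)-y(s)\|\le(t-s)^\alpha+147.5\rho_j,$$

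and (3) follows from (4). ∎

**Lemma 2.** *Let $p$ be a point of $\operatorname{conv}\{a_0,\dots,a_k\}$ nearest to $w$. Suppose that $h=\|p-w\|>0$ and $\operatorname{dist}(w,\partial(a_0,\dots,a_k))\ge3h$. Let $z=w+\theta(p-w)$ with $0<\theta\le1/2$. Then $a_0,\dots,a_k,w$ are affinely independent, and*

$$\operatorname{dist}\big(z,\partial(a_0,\dots,a_k,w)\big)\ge\theta h/2.$$

*Proof.* The point $p$ is not in $\partial(a_0,\dots,a_k)$. By Carathéodory's theorem, the $a_i$ are therefore affinely independent, and $p$ lies in the relative interior of their convex hull. A local minimum of a convex function is global, so $w$ is at distance $h>0$ from their entire affine hull. This gives the independence.

The point $z$ is at distance $\theta h$ from $w$, and at distance at least $(1-\theta)h\ge\theta h$ from $\operatorname{conv}\{a_0,\dots,a_k\}$. Every other point of $\partial(a_0,\dots,a_k,w)$ has the form $w+s(y-w)$, with $y\in\partial(a_0,\dots,a_k)$ and $0<s\le1$. Its distance from $z$ is $\|\theta(p-w)-s(y-w)\|$.

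If $s\ge\theta/2$, this distance is at least $3sh-\theta h\ge\theta h/2$. If $s<\theta/2$, it equals $(\theta-s)\|y'-w\|$, where $y'=(\theta p-sy)/(\theta-s)$ lies in the affine hull of the $a_i$. It is then at least $(\theta-s)h\ge\theta h/2$. ∎

The proof explains the count. A plan that lasts only a few observations can be restarted in each cell, and small discrepancies are absorbed by changing the weights. A large discrepancy uses up $m$ observations, but it also gives nature a new direction in which to make corrections. This can happen at most $d$ times along a branch.

For convex rewards, the guarantee can be stated without changing the budget.

**Corollary 1.** *If $g(t,\cdot)$ is convex for every $t$ and $W(0)<\infty$, then, with $n$ and $\gamma$ as in Theorem 1,*

$$W(0)-J(n,\Gamma)\le\gamma\,\big(W(0)-W(\Gamma)\big).$$

*Proof.* Averaging paths shows that $W$ is convex. Thus $W(\Gamma)\le(1-1/\gamma)W(0)+W(\gamma\Gamma)/\gamma$. Rearrange and apply Theorem 1. ∎

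In words, limited monitoring multiplies the cost of uncertainty by at most $\gamma$.

### 3.3. The Dynamic and Static Thresholds

One instance shows that neither $d$ dynamic times nor $2^d-1$ static times can give any guarantee of this kind.

**Theorem 2.** *Fix $d$, a norm, $0<\alpha<1$ and $K\ge1$. There is a continuous reward, affine in the state, for which*

$$J(d+1,K)\ge1,\qquad J(d,1)=V(2^d-1,1)=0.$$

*Consequently, $\gamma^D(d)=\gamma^S(2^d-1)=\infty$.*

*Proof.* Take $T=1$ and initial state $0$. Subscripts on $x$ now denote coordinates. Choose $\kappa$ such that $|x_k|\le\kappa\|x\|$ and $\|x\|\le\kappa\sum_k|x_k|$ for all $x$. Put $\beta=2^{-d-2}/\kappa$, and choose $\eta\in(0,1/2]$ with $\kappa K(2\eta)^\alpha\le\beta/d$.

To each word $s\in\{-1,1\}^k$, $0\le k\le d$, assign an open interval $O_s$ of radius $R_k$ and the concentric closed interval $N_s$ of radius $\eta R_k$. Start with $O_\emptyset=(0,1)$. The intervals $O$ of the two one-letter extensions of $s$ are the two open halves of $N_s$.

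Let $\varphi_s$ equal $1$ on $N_s$, vanish outside $O_s$, and be linear in between. Then $|\varphi_s(t)-\varphi_s(t')|\le2|t-t'|^\alpha/R_k^\alpha$. With $q_k=\beta R_{k-1}^\alpha$, define

$$g(t,x)=\sum_{s\in\{-1,1\}^d}\varphi_s(t)\Big(2+\sum_{k=1}^d\frac{s_kx_k}{q_k}\Big).$$

We write $s|k$ for the first $k$ letters of $s$.

*The DM with $d+1$ times.* For $k=1,\dots,d$, she monitors at the left endpoint of $N_{s|k-1}$. She sets $s_k=1$ if the observed $x_k$ is nonnegative, and $s_k=-1$ otherwise. She then monitors at the center of $N_s$ and stops.

These times increase. Under budget $K$, coordinate $k$ changes by at most $\kappa K(2\eta R_{k-1})^\alpha\le q_k/d$ between the $k$-th observation and the last. Her reward is therefore at least $1$.

*Nature's paths.* For $s\in\{-1,1\}^d$, define

$$x^s_k(t)=2^ks_kq_k\,\varphi_{s|k-1}(t).$$

This path belongs to $\mathcal P(1)$, because $\kappa\sum_k2^{k+1}\beta\le1$.

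Suppose $t\in O_{s'}$, where $s'$ is another word of length $d$ that first differs from $s$ at position $j$. Then $\varphi_{s|k-1}(t)$ equals $1$ for $k\le j$ and $0$ for $k>j$. The bracket in $g$ equals $2+\sum_{k=1}^{j-1}2^k-2^j=0$. Hence

$$g(t,x^s(t))=0\qquad\text{for all }t\notin O_s.\tag{9}$$

A static schedule with $2^d-1$ times misses some $O_s$. Nature follows $x^s$, and every available reward is zero.

Against dynamic monitoring, nature fixes one letter of $s$ per observation. At the $k$-th monitoring time $t_k$, it chooses $s_k$ so that $t_k\notin O_{s|k}$. All paths whose words extend $s|k$ agree at $t_k$: their first $k$ coordinates are determined by $s|k$, and the others vanish outside $O_{s|k}$. Nature reports this common value. After $d$ observations, the history is a sample of one path $x^s$ at times outside $O_s$. By (9), all rewards are zero, including those at times $0$ and $1$.

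The last assertion follows because $W(K)\ge J(d+1,K)\ge1$ and $K$ is arbitrary. ∎

The matching static bound is a translation of the following result (Fefferman and Shvartsman 2018, Theorem 1.2). Assign a nonempty compact convex subset of a $d$-dimensional normed space to each point of a metric space. If every set of at most $2^d$ points admits a $\Gamma$-Lipschitz selection, then the whole space admits a $C_d\Gamma$-Lipschitz selection, where $C_d$ depends only on $d$.

**Corollary 2.** *For $0<\alpha<1$ and every norm, $\gamma^D(n)<\infty$ if and only if $n\ge d+1$, and $\gamma^S(n)<\infty$ if and only if $n\ge2^d$.*

*Proof.* The values $J$ and $V$ are increasing in $n$, since a monitoring time can be repeated. By Theorems 1 and 2, it remains to treat $2^d$ static times. Let $v>V(2^d,\Gamma)$. Apply the cited result to $[0,T]$ with the metric $|t-s|^\alpha$ and the sets

$$\{x:\ g(t,x)\le v,\ \|x-x_0\|\le\Gamma t^\alpha\}.$$

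Nature's replies to static schedules supply the required partial selections. Thus $W(C_d\Gamma)\le v$. ∎

### 3.4. The Rate of Convergence

The slow convergence in Theorem 1 is a feature of the problem. It already occurs with box constraints on three processes.

**Theorem 3.** *Let $0<\alpha<1$ and $d\ge3$, and use the maximum norm. There is a constant $Q$, depending only on $\alpha$, such that for every $n\ge1$,*

$$\gamma^D(n)\ge1+\frac1{8Q(\lceil\log_2n\rceil+1)}.$$

*Hence there are $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that*

$$1+\frac{c_\alpha}{\ln n}\le\gamma^D(n)\le1+\frac{C_\alpha}{\ln n}\qquad\text{for all }n\ge(d+1)^2.$$

*Proof.* The reward will force nature to pass an average up a binary tree of dates. Extra budget lets nature reduce this average only slightly at each level.

*The instance.* Let $G=\lceil2^{1/\alpha}\rceil$. Since $\alpha<1$, we can choose $B$ so large that $Q=B^\alpha\ge4$ and $(G+2)/B\le1/(8Q)$.

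A *gadget* of height $k$ is a set of dates in an interval of length $B^k$. The right endpoint of the interval is one of these dates, called the *head*. A gadget of height $0$ has no other date, and its head is called a *leaf*. A gadget of height $k\ge1$ on $[0,B^k]$ also contains two gadgets of height $k-1$, placed on

$$[0,B^{k-1}]\quad\text{and}\quad[(G+1)B^{k-1},(G+2)B^{k-1}].$$

Each gadget has a color in $\{1,2,3\}$, and its two subgadgets have the other two colors.

Put $H=\lceil\log_2n\rceil+1$. Place a gadget of height $H$ on $[B^H,2B^H]$, and call its head the *root*. Take $T=3B^H$ and initial state $0$.

Consider a gadget of height $k$, color $i$ and head $e$. Let $e^+$ be the head of its parent, if it has one. Define the affine functions

$$\mathrm{out}_e(x)=-1-\frac{4x_i}{Q^k},\qquad\mathrm{in}_e(x)=-1+\frac{4\big((e^+-e)^\alpha-x_i\big)}{Q^k}.$$

At a leaf $e$, let $g(e,\cdot)=1-\mathrm{out}_e$. At a head $e$ whose subgadgets have heads $e',e''$, let

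$$g(e,\cdot)=\tfrac12(\mathrm{in}_{e'}+\mathrm{in}_{e''})-\mathrm{out}_e,$$

except that $\mathrm{out}_e$ is replaced by $1/2$ at the root. At all other times, $g=0$.

*Continuous monitoring.* Every path in $\mathcal P(1+\varepsilon)$ satisfies

$$\mathrm{in}_e(x(e^+))\ge\mathrm{out}_e(x(e))-4Q\varepsilon,$$

because $(e^+-e)^\alpha\le Q^{k+1}$. Suppose its reward never exceeds $v$. By induction, $\mathrm{out}_e(x(e))\ge1-(k+1)v-4Qk\varepsilon$ at each height $k<H$. At the root, this gives $(H+1)v\ge\frac12-4QH\varepsilon$. Therefore

$$W(1+\varepsilon)>0\qquad\text{whenever }0\le\varepsilon<1/(8QH).\tag{10}$$

*Nature's paths.* Give the leaves arbitrary labels $u_e\in\{0,1\}$. Label every other head by the average of the labels of its two subheads. Define $x(e)$ by the equations $\mathrm{out}_e=u_e$ and, if $e$ is not a leaf, $\mathrm{in}_{e'}=u_{e'}$ and $\mathrm{in}_{e''}=u_{e''}$. All remaining coordinates are zero.

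We claim that these states satisfy the constraints with budget $1$. Let $e$ be the head of a gadget of height $k\ge1$, and let $s$ be any other date in it. Since $z^\alpha\ge z$ on $[0,1]$,

$$(e-s)^\alpha\ge Q^k\Big(1-\frac{G+2}B\Big)\ge Q^k-\frac{Q^{k-1}}8.\tag{11}$$

At any head of height $k$, the coordinate of its own color lies in $[-Q^k/2,-Q^k/4]$. If a subgadget has head $e'$ and color $i$, then

$$x_i(e)=(e-e')^\alpha+x_i(e')\in[0,\ Q^k-Q^{k-1}/4].$$

It follows by induction that all entries in a gadget of height $k$ lie in $[-Q^k/2,Q^k]$. All of them except the head's own-color entry are at least $-Q^k/8$. We now check the pairs of dates by induction on $k$.

- For dates in different subgadgets, each coordinate differs by at most $\frac32Q^{k-1}\le(GB^{k-1})^\alpha$.
- In the color of the head $e$, the entries at $e$ and $s$ differ by at most $Q^k/2+Q^{k-1}$. By (11), this is at most $(e-s)^\alpha$.
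- In the color $i$ of a subhead $e'$, we have $x_i(s)-x_i(e)\le Q^{k-1}\le(e-s)^\alpha$. In the other direction, $x_i(e)-x_i(e')=(e-e')^\alpha$. For $s\ne e'$, we have $x_i(s)\ge-Q^{k-1}/8$, so $x_i(e)-x_i(s)\le Q^k-Q^{k-1}/8$, and (11) applies.

The constraints involving time $0$ hold because all entries have absolute value at most $Q^H$. This proves the claim.

Interpolate linearly between consecutive dates, starting from time $0$, and keep the state constant after the root. The result lies in $\mathcal P(1)$. Indeed, the bound is immediate within one interpolation interval. If $s<t$ lie in two different intervals, then $\|x(t)-x(s)\|-(t-s)^\alpha$ is convex on their product, so it is largest at a corner.

*Limited monitoring.* Nature begins with every leaf labeled $0$. When the DM monitors at time $t$, nature finds the first date $e\ge t$, if there is one. If $e$ is a leaf, nature sets its label to $1$. It then reports $x(t)$ for the current labels.

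The value $x(t)$ depends only on leaves no later than $e$, so later relabelings never change an earlier report. The history is therefore a sample of one path in $\mathcal P(1)$.

The reward is zero at every monitored leaf and at every other head below the root. At most $n$ of the $2^H$ leaves receive label $1$, so the reward at the root is at most $n/2^H-1/2\le0$. Thus $J(n,1)\le0$. Together with (10), this proves the lower bound.

If $n\ge(d+1)^2$, then $m=\lfloor n/(d+1)\rfloor\ge d+1$ and $n<m(m+1)\le m^3$. Theorem 1 now gives the upper bound. ∎

For fixed $d\ge3$ and box constraints, inflation $1+\varepsilon$ thus takes $\exp(\Theta(1/\varepsilon))$ monitoring times as $\varepsilon\to0$. No finite number removes the inflation for all rewards.

## 4. Extensions

We close by showing that Theorem 1 does not extend to linear envelopes or to concave rewards.

### 4.1. Linear Uncertainty Envelopes

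When $\alpha=1$, the inflation need neither be dimension-free nor tend to one.

**Proposition 1.** *For $\alpha=1$ and the $\ell_1$ norm, $\gamma^D(n)\ge d$ for every $n$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and a large integer $L$. Take $T=1$ and initial state $0$. Put $h_i=L^{1-i}$ for $1\le i\le d$, and $h_{d+1}=0$. Let $z_i$ equal $0$ at even multiples of $h_i$ and $h_i$ at odd multiples. Let $g(t,x)$ be the maximum of $|x_i-z_i(t)|$ over those $i$ for which $t$ is a multiple of $h_i$, and zero if there is no such $i$. This reward is convex in $x$.

Along a path with reward at most $v$, each coordinate has total variation at least $1-2v/h_d$. These variations sum to at most the budget. Hence $W(\Gamma)>0$ for every $\Gamma<d$.

Put $\Delta_i=(n+1)h_{i+1}/\varepsilon$. Extend $z_i$ to $[0,1]$ by making it constant on the interval of length $\Delta_i$ before each positive multiple of $h_i$, and linear in between. For large $L$, its slope is at most $1+\varepsilon$ in absolute value.

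Nature keeps a clock $\tau_i$ for each coordinate, initially zero, and reports $x_i=z_i(\tau_i)$. When the DM waits for a time $\delta$, clock $i$ advances by $\delta$ if $\delta>h_{i+1}/\varepsilon$, and otherwise stands still. It never lags by more than $\Delta_i$, so every observed reward is zero.

For a wait $\delta>0$, let $i$ be the smallest index whose clock advances. Earlier coordinates do not move. Coordinate $i$ moves by at most $(1+\varepsilon)\delta$. Later coordinates move by at most $\sum_{j>i}h_j\le2h_{i+1}\le2\varepsilon\delta$ in total. Since $\alpha=1$, these consecutive bounds imply all pairwise constraints with budget $1+3\varepsilon$. Thus $J(n,1+3\varepsilon)=0$ and $\gamma^D(n)\ge d/(1+3\varepsilon)$. Let $\varepsilon\to0$. ∎

### 4.2. Concave Rewards

Without Assumption 1, no number of monitoring times suffices uniformly over rewards, even for a single process.

**Proposition 2.** *Let $d=1$, with the absolute value as norm. For every $n$, there is a reward, concave in the state, such that $J(n,1)=0$ while $W(\Gamma)>0$ for every $\Gamma$.*

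*Proof.* Take $T=1$, $h=\frac12(n+1)^{-\alpha}$ and initial state $-h$. Let $g(t,x)=h-|x|$ for $t<1$, and $g(1,x)=h-x$. Every continuous path either ends at a nonpositive value or crosses zero before time $1$. Hence $W(\Gamma)\ge h$.

Against $n$ monitoring times, nature reports $-h$ until the DM first waits for at least $1/(n+1)$, and reports $h$ from then on. This respects budget $1$. Such a wait has occurred by the first observation at time $1$, so every available reward is zero. ∎
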